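# High-Power Capacity Limits for the Gaussian Cognitive Radio Channel with a Confidential Message and Two Stochastic Encoders

Claude

*Autonomous unpublished manuscript*

***Abstract*—Farsani and Ebrahimpour found the secrecy capacity region of the Gaussian Cognitive Radio Channel (CRC) with a confidential cognitive message and a deterministic primary encoder. They left open the case of two stochastic encoders, in which the primary transmitter can jam. We treat this case for independent encoder randomness, fixed real cross gains $a,b$ with irrational product, and powers proportional to $P\to\infty$. For every secret rate $R$ up to any fixed fraction, less than one, of its limit $\frac14\log P$, the largest primary rate is $C_0-\Omega(R)-\Gamma(R)+o(1+\Gamma(R))$. Here $C_0$ is the beamforming rate, $\Omega$ is elementary, and $\Gamma$ is an explicit function of the rational approximations to $ab$. Unless $ab$ is a Liouville number, $\Gamma$ is bounded, so the gap between the inner and outer bounds vanishes. For almost all gains, $\Gamma(R)=4R/\log P+o(1)$. At $R=\frac d2\log P$ with $0<d<\frac12$, the lower and upper limits of $\Gamma$ are exactly $2d$ and $\mu d$ bits, where $\mu$ is the irrationality exponent of $ab$. The converse rests on a lower bound, valid in every dimension, for the deficit in the entropy power inequality.**

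***Keywords*—Cognitive Radio Channel; Cooperative Jamming; Real Interference Alignment; Entropy Power Inequality.**

## I. INTRODUCTION

A cognitive radio shares its band with a licensed user, so its transmissions can be overheard by that user's receiver. In the model of Devroye, Mitran and Tarokh [1], the cognitive transmitter knows the primary message in advance. Without secrecy, the Gaussian capacity region is known in weak interference [2], [3] and to within one bit in general [4].

Secrecy was studied in [5], [6] for a variant in which the cognitive receiver decodes both messages. Farsani and Ebrahimpour [7] treated the CRC itself. For a deterministic primary encoder and a confidential cognitive message, they determined the Gaussian secrecy capacity region for all gains. In that region the secret rate is zero in strong interference and stays bounded as the powers grow. They proposed two stochastic encoders as the next problem.

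That problem contains the Gaussian wiretap channel with a helper [8], which needs structured codes at high power. For the helper channel, He and Yener [9] achieved $1/2$ secure degree of freedom for algebraic irrational gains. Xie and Ulukus [10] proved that $1/2$ is optimal for almost all gains, using real interference alignment [11]. Chen and Geng [12] found the symmetric generalized degrees of freedom, and Fritschek and Wunder [13] obtained constant-gap results in part of the parameter range. For related channels without secrecy, rational gains are known to lose degrees of freedom [14], [15], and constant gaps are known outside an outage set of gains [16], [17]. We know of no earlier result with a vanishing gap in a regime that needs real interference alignment.

In this paper we obtain such a result for the CRC with a confidential cognitive message. Let the product of the cross gains be irrational, and let both powers be proportional to $P\to\infty$. The secret rate $R$ cannot exceed $\frac14\log P+O(1)$. For $R$ at most a fixed fraction, less than one, of this limit, we show that the largest primary rate is

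$$C_0-\Omega(R)-\Gamma(R)+o(1+\Gamma(R)).$$

The three terms are defined in (2)–(4). The term $\Gamma$ counts the aligned integer streams needed per channel use, and each stream costs the primary user exactly one bit. The error is $o(1)$ whenever the product of the gains is not a Liouville number.

The main difficulty is to prove this cost for arbitrary codes. We use two tools.

The first bounds the entropy of $kA+jB$ for integers $j,k$, with the correct leading constant. The order of magnitude of this bound is due to Bukh [18] for sets and appears for entropy in [15], [19]. To obtain the constant, we borrow the descent through sums and fibres of Gowers, Green, Manners and Tao [20].

The second shows that a Fisher information matrix is nearly a projection when two classical inequalities are nearly tight. Its proof uses a Hermite expansion as in Barron [21]. Its conclusion is in the spirit of Hochman's inverse theorem [22], with constants independent of the dimension.

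Section II gives the definitions and Section III the results. The longer proofs are in the Appendix.

## II. Preliminaries and Definitions

Logarithms are to base 2. We write $\psi(x)=\frac12\log(1+x)$ and $[x]_+=\max\{x,0\}$. Unless specified otherwise, $Z,Z',Z''$ are standard Gaussian vectors independent of each other and of everything else. The identity matrix is $\mathbf I$, and $\preceq$ is the semidefinite order. EPI stands for the entropy power inequality.

***Definition 1:*** The Gaussian CRC is

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,\tag{1}$$

with memoryless unit-variance Gaussian noises. The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. The cognitive encoder generates $X_1^n$ from $(M_1,M_2)$, and the primary encoder generates $X_2^n$ from $M_2$. Each encoder has unlimited private randomness, independent of the other's. The power constraints are $\mathbb E\|X_i^n\|^2\le nP_i$. Receiver $i$ decodes $M_i$.

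***Definition 2:*** A pair $(R_1,R_2)$ is achievable if some sequence of codes has vanishing error probability and $\frac1nI(M_1;Y_2^n)\to0$. The *secrecy capacity region* is the closure of the set of achievable pairs. We write $C_2(R)$ for the largest $R_2$ such that $(R,R_2)$ is in this region.

Throughout, $a,b\ne0$ and $\kappa>0$ are fixed, and

$$P_1=P,\qquad P_2=\kappa P,\qquad r=ab,\qquad L=\tfrac12\log P.$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $P\to\infty$ and may depend on $a,b,\kappa$.

***Definition 3:*** Let $\beta=\min\{b^2,\frac12\}$ and $R^*=\frac12\log\frac1{2\beta}$. Define

$$C_0=\psi\Big(\big(|b|\sqrt{P_1}+\sqrt{P_2}\big)^2\Big),\tag{2}$$

$$\Omega(R)=\begin{cases}\dfrac12\log\dfrac{1-\beta}{1-\beta4^R},&0\le R\le R^*,\\[2mm] R+\frac12\log\big(4\beta(1-\beta)\big),&R\ge R^*.\end{cases}\tag{3}$$

For a fraction $j/k$ with $k\ge1$, put $\lambda=\lambda(j,k)=[L+\log|r-j/k|]_+$. Define

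$$\Gamma(R)=\sup_{j\in\mathbb Z,\;k\ge2}\ \max\left\{\frac{R}{\log k+\lambda},\ \frac{R-\lambda}{\log k}\right\}.\tag{4}$$

Both $\Omega$ and $\Gamma$ are nondecreasing and 1-Lipschitz in $R$.

Suppose that $r$ is irrational, $P$ is large and $R\le L/2$. Call a fraction *relevant* if $\lambda\le L/2$. The least denominator $k_P$ of a relevant fraction tends to infinity with $P$. Dirichlet's theorem gives a fraction with $k\le2^{L/2}$ and $|kr-j|\le2^{-L/2}$, and for it $\log k+\lambda\le L/2$. Hence only relevant fractions affect (4), and

$$\frac{2R}{L}\le\Gamma(R)\le\frac{R}{\log k_P}.\tag{5}$$

***Definition 4:*** The *irrationality exponent* $\mu(r)$ of an irrational $r$ is the supremum of the numbers $\mu'$ for which $|r-j/k|<k^{-\mu'}$ has infinitely many solutions. If it is infinite, $r$ is a *Liouville number*.

The exponent equals 2 for almost every $r$ and, by Roth's theorem, for every algebraic irrational $r$.

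## III. Main Results

We first state the inequality behind the converse. For independent random vectors $U,V\in\mathbb R^n$ with finite second moments, define the *deficit*

$$\Delta=2h(U+V+Z+Z')-h(U+Z)-h(V+Z')-n.\tag{6}$$

The EPI gives $\Delta\ge0$. The following theorem shows how large $\Delta$ must be if $U+rV+Z$ carries much information about $U$.

***Theorem 1)*** *For every $r\ne0$ and $\epsilon\in(0,1)$ there is a constant $c=c(r,\epsilon)$ with the following property. For all $n,U,V$ as above, all $L\ge0$, and all fractions with $|r-j/k|\le1$,*

$$I(U;U+rV+Z)\le\Delta\log k+\lambda\min\{n,\Delta+\epsilon n\}+(\epsilon\log k+c)\big(n+\Delta+4^{-L}\mathbb E\|V\|^2\big).\tag{7}$$

The proof is in the Appendix. We now derive the outer bound.

***Theorem 2)*** *Let $ab$ be irrational. Every pair $(R,R_2)$ in the secrecy capacity region has $R\le L/2+O(1)$. Uniformly for $0\le R\le L/2$, it also satisfies*

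$$R_2\le C_0-\Omega(R)-\Gamma(R)+o(1+\Gamma(R)).\tag{8}$$

*Proof of Theorem 2)* Consider a code of length $n$, and put $U=bX_1^n$ and $V=X_2^n$. Then

$$bY_1^n=U+rV+bZ_1^n,\qquad Y_2^n=U+V+Z_2^n.$$

Given $M_2$, the vector $V$ is independent of $(M_1,U)$. We absorb the Fano and leakage terms by lowering $R$ and $R_2$ by amounts that vanish as $n\to\infty$. This is harmless because $\Omega$ and $\Gamma$ are continuous.

Let $A=U+\sqrt\beta Z$ and $B=V+\sqrt{1-\beta}\,Z'$, so that $A+B$ can stand for $Y_2^n$. Let $x,y,z$ be the values of $(2\pi e)^{-1}2^{2h(\cdot|M_2)/n}$ for $A,B,A+B$, respectively. Then $y\ge1-\beta$, and the conditional EPI gives $z\ge x+y$. Put

$$\delta=\log z-\tfrac12\log(xy)-1\ \ge0.$$

For the primary rate,

$$nR_2\le I(U,V;Y_2^n)-I(U,V;Y_2^n|M_2)\le n\big(C_0-\tfrac12\log z\big).\tag{9}$$

For the cognitive rate, note that $I(M_1;Y_2^n|M_2)\le I(M_1;Y_2^n)+H(M_2|Y_2^n)$ is negligible. Since $\beta\le b^2$, both outputs are degraded versions of $A$ given $M_2$. Therefore

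$$nR\le I(M_1;A|M_2)-I(M_1;A+B|M_2)\le I(U;A|M_2)-I(U;A+B|M_2).$$

Here $I(U;A+B|M_2)=\frac n2\log z-I(V;V+Z|M_2)$, and $I(V;V+Z|M_2)\le I(V;B|M_2)$. Thus

$$R\le\frac12\log\frac{xy}{\beta(1-\beta)z}=\frac12\log z-\frac12\log\big(4\beta(1-\beta)\big)-\delta.\tag{10}$$

Reliability alone gives

$$nR\le I(U;U+rV+bZ|M_2).\tag{11}$$

Multiplying the variance of an additive white Gaussian noise by a constant changes the output entropy by $O(n)$. So (11) implies $R\le L-\frac12\log y+O(1)$, while (10) implies $R\le\frac12\log y+O(1)$. Adding these proves the first claim, as in [10].

For each value of $M_2$, apply Theorem 1 to

$$U/\sqrt\beta\quad\text{and}\quad\big(V+\sqrt{1-2\beta}\,Z''\big)/\sqrt\beta.$$

The average of their deficit is $n\delta$. The average of the left side of (7) differs from the right side of (11) by $O(n)$, because only the noise variance changes. Hence

$$R\le\delta\log k+\lambda\min\{1,\delta+\epsilon\}+(c_1\epsilon\log k+c_2)(1+\delta),\tag{12}$$

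where $c_1$ depends on $a,b,\kappa$, and $c_2$ also on $\epsilon$.

Inequality (12) bounds both ratios in (4) for every relevant fraction, and gives

$$\Gamma(R)\le\delta+\Big((c_1+1)\epsilon+\frac{c_2}{\log k_P}\Big)(1+\delta).$$

Since $\epsilon$ is arbitrary and $k_P\to\infty$, we get $\delta\ge\Gamma(R)-o(1+\Gamma(R))$, uniformly over all codes. With (9) and (10), this proves (8) for $R\ge R^*$.

For $R<R^*$, (5) gives $\Gamma(R)=o(1)$, so it suffices to show $\frac12\log z\ge\Omega(R)$. This is clear if $z\ge2(1-\beta)$. Otherwise $y\ge1-\beta>z/2$, and so

$$xy\le(z-y)y\le(z-1+\beta)(1-\beta).$$

Then (10) gives $z(1-\beta4^R)\ge1-\beta$, as required. ■

The matching inner bound is as follows.

***Theorem 3)*** *Let $ab$ be irrational and fix $d<\frac12$. Uniformly for $0\le R\le dL$,*

$$C_2(R)\ge C_0-\Omega(R)-\Gamma(R)-o(1+\Gamma(R)).$$

The proof is in the Appendix. The scheme has three parts:

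1. Both transmitters beamform the primary codeword. They perturb it, in a direction invisible to receiver 2, so that it reaches receiver 1 on a coarse lattice.
2. A weak Gaussian signal carries secret rate $\min\{R,R^*\}$.
3. Integer streams with Gaussian shaping carry the remaining secret rate. Each is aligned at receiver 2 with a jamming stream from the primary transmitter.

Adding two independent integer streams of this kind raises the entropy by half a bit, the constant of Tao's discrete EPI [23]. This half bit is paid twice, once as leakage and once as interference at receiver 2.

Theorems 2 and 3 together give the capacity result.

***Theorem 4)*** *Consider the Gaussian CRC (1) with two stochastic encoders and a confidential cognitive message. Let $ab$ be irrational and fix $d<\frac12$. As $P\to\infty$, uniformly for $0\le R\le dL$,*

$$C_2(R)=C_0-\Omega(R)-\Gamma(R)+o(1+\Gamma(R)).\tag{13}$$

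***Corollary 1)*** *Under the assumptions of Theorem 4:*

1. *If $ab$ is not a Liouville number, the error in (13) is $o(1)$.*
2. *If $\mu(ab)=2$, and in particular for almost all gains,*
$$C_2(R)=C_0-\Omega(R)-\frac{4R}{\log P}+o(1).$$
3. *For $0<d<\frac12$, the quantity $C_0-\Omega(dL)-C_2(dL)$ has lower limit $2d$ and upper limit $\mu(ab)\,d$ as $P\to\infty$.*

*Proof of Corollary 1)* Let $\mu'>\mu(r)$. For large $P$, every relevant fraction satisfies $L-\lambda\le\mu'\log k$. Hence

$$L\le\mu'(\log k+\lambda),\qquad R-\lambda\le\frac RL(L-\lambda)\le\frac RL\,\mu'\log k.$$

So $\Gamma(R)\le\mu'R/L$. Together with (5), this proves parts 1 and 2 and shows that both limits in part 3 lie in $[2d,\mu(r)d]$.

Now let $0<\mu'<\mu(r)$. Take fractions with $|r-j/k|<k^{-\mu'}$ and $k\to\infty$, and put $L=\mu'\log k$. Then $\lambda=0$ and $\Gamma(dL)\ge\mu'd$. This determines the upper limit.

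For the lower limit, put $L=2\log q$, where $q$ runs through the continued-fraction denominators of $r$. For $k<q$ we have $|kr-j|>1/(2q)$, and for $k\ge q$ we have $\log k\ge L/2$. So every fraction has $\log k+\lambda\ge L/2-1$. The first ratio in (4) is then at most $2d+o(1)<1$. The second ratio never exceeds the first when the first is at most 1. ■

The same scheme can also protect the primary message.

***Corollary 2)*** *Under the assumptions of Theorem 4, require in addition that $\frac1nI(M_2;Y_1^n)\to0$. The largest primary rate then lies between the right side of (13) and the same expression with $C_0$ replaced by*

$$C_0'=\psi\big((1-ab)^2\min\{P_2,P_1/a^2\}\big).$$

*The difference $C_0-C_0'$ is bounded, and it is zero if $ab<0$ and $P_1=a^2P_2$.*

*Proof of Corollary 2)* The outer bound still holds. In the signals (A13) of the Appendix, take $\alpha_1=-r\alpha_2$ and $\nu=0$, with

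$$\alpha_2=\min\{\sqrt{P_2},\sqrt{P_1}/|a|\}-O(\epsilon)\sqrt P.$$

Then $Y_1^n$ is independent of $M_2$. The rest of the analysis is unchanged. ■

***Remarks:***

1. With a deterministic primary encoder, the secret rate is zero for $|b|\ge1$ and below $\log(1/|b|)$ otherwise [7, Cor. 3]. In the latter case the primary loss at a fixed $R$ tends to $\frac12\log\frac{1-b^2}{1-b^24^R}$. So for irrational $ab$ and fixed $R$, randomizing the primary encoder helps at high power exactly when $R>R^*$.
2. Irrationality cannot be dropped from part 1 or 2 of Corollary 1 in favour of a bounded loss. Inequalities (9), (10) and (12) hold for every $r\ne0$. If $r=j/k$, then $\lambda=0$, and they give $R_2\le C_0-(1+c')R+O(1)$ for some $c'>0$.

## Conclusion

We determined the high-power trade-off between the primary rate and the secret cognitive rate of the Gaussian CRC with two stochastic encoders. The result covers every irrational $ab$ and every secret rate up to a fixed fraction, less than one, of $\frac14\log P$. The error vanishes unless $ab$ is a Liouville number, and the irrationality exponent of $ab$ can be read exactly from the secrecy capacity regions.

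Three questions remain open: the exact behaviour near the largest secret rate, the exact loss for rational $ab$, and the additive constant in general when both messages are confidential.

## Appendix

***Proof of Theorem 1)*** We need two lemmas.

*Lemma 1) For each $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. Let $A,B\in\mathbb R^n$ be independent, with finite second moments and finite entropies. Put $\bar h=\frac12(h(A)+h(B))$ and $\sigma=h(A+B)-\bar h$. For all integers $j$ and $k\ge1$, with $K=\max\{|j|,k\}$,*

$$h(kA+jB)\le\bar h+\sigma\big((2+\epsilon)\log K+c_\epsilon\big).$$

*Proof of Lemma 1)* We work with conditional pairs $\mathcal P=(A,B|T)$, where $A$ and $B$ are independent given $T$. Define $\bar h(\mathcal P)$ and $\sigma(\mathcal P)\ge0$ with conditional entropies, and put

$$g(\mathcal P)=h(kA+jB|T)-\bar h(\mathcal P).$$

*Step 1: Reduction to a pair whose repeated sums grow regularly.* Take two copies $(A_1,B_1)$ and $(A_2,B_2)$ that are independent given $T$. Set

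$$\mathcal P^+=(A_1+B_2,\ B_1+A_2\mid T),\qquad\mathcal P^-=(A_1,B_1\mid T,\ A_1+B_2,\ B_1+A_2).$$

The chain rule gives $\bar h(\mathcal P^\pm)=\bar h(\mathcal P)\pm\sigma(\mathcal P)$. If $F$ is the sum of all four vectors, then

$$2h(A+B|T)=h(F|T)+h(A_1+B_1|F,T).$$

Conditioning the last term on both $A_1+B_2$ and $B_1+A_2$ can only lower it. Hence

$$\sigma(\mathcal P^+)+\sigma(\mathcal P^-)\le2\sigma(\mathcal P).\tag{A1}$$

Passing to $\mathcal P^+$ adds an independent vector to $kA_1+jB_1$, which cannot lower its entropy. Passing to $\mathcal P^-$ lowers that entropy by at most $I(A_1,B_1;A_1+B_2,B_1+A_2|T)=2\sigma(\mathcal P)$. Thus

$$g(\mathcal P^\pm)\ge g(\mathcal P)-\sigma(\mathcal P).\tag{A2}$$

Let $\sigma$ be the value for the original pair; it is positive by the EPI. Fix an integer $s\ge1$, and put $q=2^s$, $\eta=\sigma/(sq^4)$ and $\sigma'=(1+1/s)\sigma$.

Starting from the original pair $\mathcal P_0$, form $\mathcal P_{i+1}=\mathcal P_i^+$. Stop if

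$$\sigma(\mathcal P_i)\le\sigma(\mathcal P_0)+(2^i-1)\eta\quad\text{for all }i\le4s.$$

Otherwise let $i+1$ be the first index at which this fails. By (A1), $\sigma(\mathcal P_i^-)<\sigma(\mathcal P_0)-\eta$. Restart with $\mathcal P_i^-$ as the new $\mathcal P_0$.

There are at most $sq^4$ restarts, each after at most $4s$ operations. By (A2), each operation lowers $g$ by at most $\sigma'$. Up to a term $O_s(\sigma)$, it therefore suffices to bound $g$ for the final $\mathcal P_1$.

The two components $X,X'$ of that pair are conditionally i.i.d. From now on we suppress the conditioning, and $X^{(i)}$ denotes a sum of $i$ fresh independent copies of $X$. The stopping rule gives

$$h(X^{(2i)})-h(X^{(i)})\le\sigma'\quad\text{for every power of two }i<q^4.\tag{A3}$$

*Step 2: Small multiples.* The increments $h(X^{(i+1)})-h(X^{(i)})=I(X;X+X^{(i)})$ are nonincreasing, by data processing. So (A3) gives $I(X;X+X^{(q)})\le2\sigma'/q$. Adding $i$ independent observations of $X$ of this form, and then further noise, yields

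$$I(X;iX+X^{(q^2)})\le2\sigma',\qquad0\le i\le q.\tag{A4}$$

Put $N=X^{(q^2)}$. By (A3), the bound (A4) also holds with $N$ in place of $X$.

*Step 3: Expansion in base $q$.* For $Y$ independent of $N$, let $\phi(Y)=h(Y+N)-h(N)$. We claim that

$$\begin{aligned}\phi(Y+Y')&\le\phi(Y)+\phi(Y')+\sigma',\\ \phi(-Y)&\le\phi(Y)+\sigma',\\ \phi(qY)&\le\phi(Y)+(2s+3)\sigma',\end{aligned}\tag{A5}$$

where $Y$ and $Y'$ may be dependent. Let $N'$ be an independent copy of $N$. The first line follows from (A3) and data processing:

$$h(Y+Y'+N)\le h(Y+Y'+N+N')\le h(N+N')+\phi(Y)+\phi(Y').$$

For the other two lines we use the Ruzsa triangle inequality [25]. For independent $Y,N,\tilde N$ it states that

$$h(N+Y)\le h(N-\tilde N)+h(\tilde N+Y)-h(\tilde N).$$

Applying it to $-Y$ with $\tilde N=-N'$ gives the second line. Applying it to $qY$ with $\tilde N=qN'$ gives

$$\phi(qY)\le\phi(Y)+\phi(-qN')\le\phi(Y)+\phi(qN')+\sigma'.$$

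By (A4) for $N$ and by (A3),

$$\phi(qN')\le h(qN'+N^{(q^2)})-h(N)\le(2+2s)\sigma'.$$

This proves (A5).

By (A4) and (A5), for integers $|i|,|i'|<q$,

$$\phi(qY+iX+i'X')\le\phi(Y)+(2s+11)\sigma'.$$

Starting from $Y=0$, at most $1+(\log K)/s$ such operations produce $kX+jX'$. Hence

$$h(kX+jX')-h(X)\le\phi(kX+jX')+h(N)-h(X)\le\Big(2+\frac{11}s\Big)\sigma'\log K+O_s(\sigma).$$

Taking $s$ large proves the lemma. ■

For the second lemma, let $\Sigma$ be positive definite and let $W$ have finite second moment. Define

$$h_W(\Sigma)=h(W+\Sigma^{1/2}Z),\qquad I_W(\Sigma)=I(W;W+\Sigma^{1/2}Z),$$

$$\mathbf J_W(\Sigma)=\operatorname{Cov}\big(\mathbb E[Z\mid W+\Sigma^{1/2}Z]\big).$$

The last quantity is a normalized Fisher information matrix. It satisfies $0\prec\mathbf J_W\preceq\mathbf I$, where strict positivity follows from the Cramér–Rao inequality. De Bruijn's identity in matrix form [26] says that the derivative of $h_W$ in the direction $\Sigma^{1/2}\mathbf G\Sigma^{1/2}$ is $\frac{\log e}2\operatorname{tr}(\mathbf G\mathbf J_W)$.

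For the independent vectors $U,V$, put

$$\mathbf J=\tfrac12\big(\mathbf J_U(\Sigma)+\mathbf J_V(\Sigma)\big),\qquad\mathbf K_1=\mathbf J-\mathbf J_{U+V}(\Sigma),\qquad\mathbf K_2=\mathbf J-\mathbf J_{U+V}(2\Sigma).$$

*Lemma 2) The matrices $\mathbf K_1,\mathbf K_2$ are positive semidefinite, and*

$$\mathbf J-\mathbf J^2\preceq2(\mathbf K_1+\mathbf K_2).$$

*Proof of Lemma 2)* Fix $w\in\mathbb R^n$. Norms of scalar random variables are $L^2$ norms. Using the same $Z$ for $W=U$, $V$ and $U+V$, let

$$\xi_W=\mathbb E[w^TZ\mid W+\Sigma^{1/2}Z].$$

Conditioning also on $V$ does not change $\xi_U$. So $\xi_{U+V}$ is a conditional expectation of $\xi_U$, and likewise of $\xi_V$. Hence

$$2w^T\mathbf K_1w=\|\xi_U-\xi_{U+V}\|^2+\|\xi_V-\xi_{U+V}\|^2\ge\tfrac12\|\xi_U-\xi_V\|^2.$$

Let $p_W(Z)=\mathbb E[\xi_W|Z]$. Given $Z$, the variables $\xi_U$ and $\xi_V$ are independent. Therefore

$$\|\xi_U-p_U\|^2+\|\xi_V-p_V\|^2+\|p_U-p_V\|^2\le4w^T\mathbf K_1w.\tag{A6}$$

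Since $\mathbb E\xi_W=0$ and $\mathbb E[\xi_WZ]=\mathbf J_Ww$, we can write $p_W(Z)=w^T\mathbf J_WZ+q_W(Z)$, with $q_W$ orthogonal to all affine functions. Thus

$$w^T\mathbf J_Ww=\|\xi_W-p_W\|^2+\|\mathbf J_Ww\|^2+\|q_W\|^2.$$

Add this identity for $W=U$ and $W=V$, and note that

$$\|\mathbf J_Uw\|^2+\|\mathbf J_Vw\|^2=2\|\mathbf Jw\|^2+\tfrac12\|(\mathbf J_U-\mathbf J_V)w\|^2\le2\|\mathbf Jw\|^2+\|p_U-p_V\|^2.$$

With (A6), this gives

$$2w^T(\mathbf J-\mathbf J^2)w\le4w^T\mathbf K_1w+\|q_U\|^2+\|q_V\|^2.\tag{A7}$$

Now let $\xi_V'$ be $\xi_V$ formed with $Z'$ in place of $Z$. Put $\bar Z=(Z+Z')/\sqrt2$ and

$$\zeta=(\xi_U+\xi_V')/\sqrt2,\qquad\bar\zeta=\mathbb E[w^T\bar Z\mid U+V+(2\Sigma)^{1/2}\bar Z].$$

The variable $\zeta$ is the conditional mean of $w^T\bar Z$ given both noisy vectors, and $\bar\zeta$ is its conditional mean given their sum. Hence $w^T\mathbf K_2w=\|\zeta-\bar\zeta\|^2$.

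Condition $\zeta-\bar\zeta$ on $(Z,Z')$, and then remove its affine part. Neither operation increases the norm. They turn $\zeta$ into $\chi=(q_U(Z)+q_V(Z'))/\sqrt2$, and $\bar\zeta$ into a function of $\bar Z$. Therefore

$$w^T\mathbf K_2w\ge\|\chi\|^2-\|\mathbb E[\chi|\bar Z]\|^2.$$

By Mehler's formula, conditioning on $\bar Z$ multiplies the norm of a degree-$i$ Hermite component in $Z$, or in $Z'$, by $2^{-i/2}$. Only degrees $i\ge2$ occur in $q_U$ and $q_V$. So

$$w^T\mathbf K_2w\ge\tfrac12\big(\|q_U\|^2+\|q_V\|^2\big)-\tfrac18\big(\|q_U\|+\|q_V\|\big)^2\ge\tfrac14\big(\|q_U\|^2+\|q_V\|^2\big).$$

Substituting this in (A7) proves the lemma. ■

We now prove the theorem. Let $M=n+\Delta+4^{-L}\mathbb E\|V\|^2$ and $f=\frac12(h_U+h_V)$. Define

$$D(\Sigma)=2h_{U+V}(\Sigma)-2f(\Sigma),\qquad\Delta(\Sigma)=2h_{U+V}(2\Sigma)-2f(\Sigma)-n.$$

Both functions are nonnegative. Also $\Delta(\mathbf I)=\Delta$ and $D(\mathbf I)\le\Delta+n$. Their derivatives in the direction $\Sigma^{1/2}\mathbf G\Sigma^{1/2}$ are $-(\log e)\operatorname{tr}(\mathbf G\mathbf K_1)$ and $-(\log e)\operatorname{tr}(\mathbf G\mathbf K_2)$. So both are nonincreasing in the semidefinite order. Below, $c$ denotes constants that depend only on $r$ and $\epsilon$.

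*A bound for every $\Sigma\succeq\mathbf I$.* Put $\rho=j/k$ and $\eta=r-\rho$. Let $A=U+\Sigma^{1/2}Z$ and $B=V+\Sigma^{1/2}Z'$. The sum of $A+\rho B$ and $\eta V+\Sigma^{1/2}Z''$ is $U+rV$ plus noise of covariance $(2+\rho^2)\Sigma\succeq\mathbf I$. By data processing,

$$I_{U+rV}\big((2+\rho^2)\Sigma\big)\le I_{U+\rho V}\big((1+\rho^2)\Sigma\big)+I_{\eta V}(\Sigma).$$

Consequently,

$$h(U+rV+Z)\le h(A+\rho B)+\tfrac n2+I_{\eta V}(\Sigma).\tag{A8}$$

For the pair $A,B$, Lemma 1 applies with $\sigma=(n+\Delta(\Sigma))/2\le(n+\Delta)/2$ and $K\le(1+|r|)k$. Hence

$$h(A+\rho B)=h(kA+jB)-n\log k\le f(\Sigma)+\Delta\log k+(\epsilon\log k+c)M.\tag{A9}$$

To bound the last term of (A8), let $\Sigma'\succeq\Sigma$. Data processing gives

$$h_V(2\Sigma')-h_V(\Sigma')\ge h_{U+V}(2\Sigma')-h_{U+V}(\Sigma')\ge0.$$

It follows that

$$I_V(\Sigma')-I_V(2\Sigma')\le\tfrac12\big(D(\Sigma')-\Delta(\Sigma')\big)\le\tfrac12\min\{n,D(\Sigma)\}.$$

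If $\eta\ne0$, start at $\Sigma'=\Sigma/\eta^2$ and double the covariance $\lceil2\lambda\rceil$ times. The result is at least $4^L\mathbf I$, and there $I_V\le4^{-L}\mathbb E\|V\|^2$. Therefore

$$I_{\eta V}(\Sigma)\le\lambda\min\{n,D(\Sigma)\}+M.\tag{A10}$$

This also holds when $\eta=0$.

Finally, $h_U(\mathbf I)\le h_{U+V}(\mathbf I)$ implies $h_V(\mathbf I)\ge f(\mathbf I)-D(\mathbf I)/2$. So

$$h(rV+Z)\ge h_V(\mathbf I)-n\big|\log|r|\big|\ge f(\mathbf I)-cM.$$

Combining this with (A8)–(A10) gives

$$I(U;U+rV+Z)\le f(\Sigma)-f(\mathbf I)+\Delta\log k+\lambda\min\{n,D(\Sigma)\}+(\epsilon\log k+c)M.\tag{A11}$$

*The choice of $\Sigma$.* Choose $\Sigma\succeq2\mathbf I$ to minimize

$$f(\Sigma)+\frac2\epsilon\big(D(\Sigma)+\Delta(\Sigma)\big).$$

A minimizer exists because this function is continuous and at least $\frac12\log\det(2\pi e\Sigma)$. Comparison with the value at $2\mathbf I$ gives $f(\Sigma)\le f(\mathbf I)+cM$.

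At the minimizer, the derivative is nonnegative in every direction $\mathbf G\succeq0$. With Lemma 2, this gives

$$\mathbf J\succeq\frac4\epsilon(\mathbf K_1+\mathbf K_2)\succeq\frac2\epsilon(\mathbf J-\mathbf J^2).$$

Since $\mathbf J\succ0$, we conclude that $\mathbf I-\mathbf J\preceq\frac\epsilon2\mathbf I$.

Two independent observations of $W$ with noise covariance $\Sigma$ are equivalent to one with covariance $\Sigma/2$. After the first observation, the estimation error of $\Sigma^{-1/2}W$ has covariance $\mathbf I-\mathbf J_W$. The Gaussian entropy bound therefore gives

$$I_W(\Sigma/2)-I_W(\Sigma)\le\tfrac12\log\det(2\mathbf I-\mathbf J_W)\le\operatorname{tr}(\mathbf I-\mathbf J_W).$$

Hence

$$D(\Sigma)=\Delta(\Sigma/2)+\sum_{W\in\{U,V\}}\big(I_W(\Sigma/2)-I_W(\Sigma)\big)\le\Delta+\epsilon n.$$

Substitution in (A11) proves (7). ■

***Proof of Theorem 3)*** Fix a small $\epsilon>0$. Constants in $O(\cdot)$ do not depend on $\epsilon$, while those in $O_\epsilon(\cdot)$ may. Let $\epsilon\le R\le(1-\epsilon)L/2$ and write $\Gamma=\Gamma(R)$. We show that for all large $P$, uniformly in $R$, the region contains

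$$\big(R-\epsilon,\ \ C_0-\Omega(R)-\Gamma-O(\epsilon)(1+\Gamma)\big).$$

This suffices because $\Omega$ and $\Gamma$ are 1-Lipschitz.

*Parameters:* We use blocks of $t=\lceil1/\epsilon\rceil$ channel uses. An *active* block carries $\ell$ integer streams with target rate $x$ per channel use, where

$$m=\max\{\Gamma,1\},\qquad\ell=\lceil(1+\epsilon)mt\rceil,\qquad x=\min\Big\{\frac R{\min\{\Gamma,1\}},\ \frac{(1-\epsilon)L}2\Big\}.$$

By (4) and (5), we have $t<\ell=o(L)$, $x\ge R$, and

$$x\le m\log k+\lambda\quad(k\ge2),\qquad\frac Rx\cdot\frac\ell t\le(1+O(\epsilon))\Gamma.\tag{A12}$$

Let $\xi$ be a centred Gaussian variable truncated to $[-1,1]$. Choose its variance so small that $h(\xi)\ge\frac12\log(2\pi e\operatorname{Var}\xi)-\epsilon/2$. Let $S$ be the integer nearest to $Q\xi$, where $Q=\lceil Q_02^{tx/\ell}\rceil$, and let $S'$ be an independent copy. Then

$$H(S)\ge\log Q+h(\xi),\qquad H(S+S')\le\tfrac12\log\big(2\pi e(2\operatorname{Var}S+\tfrac1{12})\big).$$

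For a large constant $Q_0=Q_0(\epsilon)$, it follows that

$$H(S)\ge\frac{tx}\ell+1,\qquad\iota:=H(S+S')-H(S)\le\frac12+\epsilon.$$

*Signals:* Put

$$\Pi=\epsilon2^L,\qquad\gamma=\frac{\Pi}{4(1+|r|)\ell Q},\qquad R_0=\min\{R,R^*\},\qquad g=4^{\Omega(R_0)}-1.$$

By (3), $0\le g\le1$ and $\psi(g/b^2)-\psi(g)=R_0$.

Let $W\sim\mathcal N(0,\mathbf I)$ and $G\sim\mathcal N(0,g\mathbf I)$ be vectors in $\mathbb R^t$. In an active block, let $S_1,S_2\in\mathbb Z^\ell$ have i.i.d. entries distributed as $S$. In other blocks let $S_1=S_2=0$. The four vectors are independent.

For a $t\times\ell$ matrix $\Theta$ with entries in $[-1,1]$, chosen below, transmit

$$\begin{aligned}bX_1&=\alpha_1W-\nu(W)+\gamma\Theta S_1+G,\\ X_2&=\alpha_2W+\nu(W)+\gamma\Theta S_2.\end{aligned}\tag{A13}$$

As in Tomlinson–Harashima precoding, choose $\nu(W)$ with $\|\nu(W)\|_\infty\le\Pi/|r-1|$ so that

$$(\alpha_1+r\alpha_2)W+(r-1)\nu(W)=\Pi S_0\quad\text{for some }S_0\in\mathbb Z^t.$$

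The power constraints hold strictly for suitable $\alpha_1=|b|\sqrt{P_1}-O(\epsilon)\sqrt P$ and $\alpha_2=\sqrt{P_2}-O(\epsilon)\sqrt P$. The outputs are

$$\begin{aligned}bY_1&=\Pi S_0+\gamma\Theta(S_1+rS_2)+G+bZ_1,\\ Y_2&=(\alpha_1+\alpha_2)W+\gamma\Theta(S_1+S_2)+G+Z_2.\end{aligned}\tag{A14}$$

*Choice of $\Theta$:* Round each coordinate of $G+bZ_1$ to the nearest multiple of $d_0/2$. Choose the constant $d_0=d_0(b,\epsilon)$ so large that the rounded vector has entropy at most $t\epsilon$.

We claim that some $\Theta$ makes the points $\Pi S_0+\gamma\Theta(S_1+rS_2)$, for distinct triples $(S_0,S_1,S_2)$, at least $d_0$ apart in the maximum norm. The second summand has norm at most $\Pi/4$, so only triples with the same $S_0$ need attention.

Put $\tau=d_0/\gamma=O_\epsilon(\ell Q2^{-L})$. Call a nonzero pair $(u,v)\in\mathbb Z^\ell\times\mathbb Z^\ell$, with entries in $[-2Q,2Q]$, *bad* if $\|\Theta(u+rv)\|_\infty\le\tau$. Draw the entries of $\Theta$ independently and uniformly from $[-1,1]$. A given pair is then bad with probability at most $\min\{1,\tau/\|u+rv\|_\infty\}^t$. So the expected number of bad pairs is at most

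$$\int_\tau^\infty\big(N(s)^\ell-1\big)\,t\tau^ts^{-t-1}\,ds,\tag{A15}$$

where $N(s)$ counts the integer points $(u,v)\in[-2Q,2Q]^2$ with $|u+rv|\le s$.

These points lie in a symmetric convex set of area at most $16Q^2\min\{1,s/(2Q)\}$. If they span the plane, their convex hull has area at least 2, and Pick's theorem gives

$$N(s)\le48Q^2\min\{1,s/(2Q)\}.$$

If $N(s)>1$ and they do not span the plane, they are multiples of one primitive vector. This vector is the same for all such $s$, because the sets are nested. If it is $(1,0)$, the preceding bound still holds. Otherwise it is $(-j,k)$ with $k\ge1$, and

$$N(s)\le\frac{6Q}k\min\Big\{1,\frac s{2Q|r-j/k|}\Big\}.$$

Since $\ell>t$, for every $s_0>0$ we have

$$\int_\tau^\infty\min\{1,s/s_0\}^\ell\,t\tau^ts^{-t-1}\,ds\le(t+1)\min\{1,\tau/s_0\}^t.$$

Also $Q^\ell=2^{tx+O_\epsilon(\ell)}$. Hence (A15) is at most

$$2^{t(2x-L)+O_\epsilon(\ell)}+2^{t(x-\lambda)-\ell\log k+O_\epsilon(\ell)}.$$

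The first term tends to zero, since $2x-L\le-\epsilon L$ and $\ell=o(L)$.

For $k\ge2$, (A12) shows that the exponent of the second term is at most $-\frac\epsilon{1+\epsilon}\ell\log k+O_\epsilon(\ell)$. So that term is below $\frac12$ once $k$ exceeds a constant $k_0$ that does not depend on $P$ or $R$. For $k\le k_0$, irrationality gives $\lambda\ge L-O_\epsilon(1)$, and the term tends to zero.

Thus the expected number of bad pairs is below 1 for large $P$. This proves the claim.

*Coding:* Make a fixed, publicly known fraction $\theta$ of the blocks active. Use an i.i.d. codebook in $W$ for $M_2$ and an independent wiretap codebook in $(S_1,G)$ for $M_1$. The primary transmitter draws $S_2$ privately and afresh in each active block.

Averaged over the other user's codebook, each user sees a memoryless channel over blocks. Revealing $W$ to receiver 2 can only increase the leakage. The standard channel and wiretap random coding theorems [24, Chs. 3 and 22] therefore give all rates with

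$$tR_1<I(S_1,G;Y_1)-I(S_1,G;Y_2|W),\qquad tR_2<I(W;Y_2),$$

where the informations are averaged over active and inactive blocks.

*Rate calculation:* Consider an active block. By the choice of $\Theta$, the output $Y_1$ and the rounded value of $G+bZ_1$ determine $(S_0,S_1,S_2)$. Hence $H(S_0,S_1,S_2|Y_1)\le t\epsilon$, and

$$I(S_1,G;Y_1)\ge\ell H(S)+t\psi(g/b^2)-t\epsilon.$$

Given $W$, the output $Y_2$ is a function of $(S_1+S_2,\ G+Z_2)$. Also $h(Y_2)\ge h((\alpha_1+\alpha_2)W+Z_2)$. Therefore

$$I(S_1,G;Y_2|W)\le\ell\iota+t\psi(g),$$

$$I(W;Y_2)\ge t\big(C_0-O(\epsilon)\big)-\ell\big(H(S)+\iota\big)-t\psi(g).$$

The same bounds hold in inactive blocks with the terms containing $\ell$ removed.

Put $x'=\frac\ell t(H(S)-\iota)\ge x$, and choose $\theta=(R-R_0)/x'\le R/x\le1$. The resulting secret rate is at least $R_0+\theta x'-\epsilon=R-\epsilon$. The primary rate is at least

$$C_0-O(\epsilon)-\Omega(R_0)-(R-R_0)-2\iota\theta\frac\ell t.$$

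By (3), $\Omega(R_0)+R-R_0=\Omega(R)$. By (A12), $2\iota\theta\ell/t\le(1+O(\epsilon))\Gamma$. This is the required pair. ■
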